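\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\rs}{\mathsf{reset}}
\newcommand{\pr}{\mathsf{probe}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\norm}[1]{\|#1\|}

\title{The Limits of Equilibrium Learning in Karma Economies:\\
PPAD-Completeness, Multiplicity and the Failure of Fictitious Play}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karma economies allocate a scarce resource through repeated auctions in a non-tradable
currency. Their performance is assessed at a Stationary Nash Equilibrium (SNE), and recent
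experiments suggest that a population can learn such an equilibrium from scratch. Whether
this can be guaranteed, and whether the equilibrium is unique, were left open. We answer both
questions negatively for the standard pay-bid-to-society mechanism with identical agents, at
every fixed rational discount factor in $(0,1)$. First, finding an SNE to inverse-polynomial
accuracy is PPAD-complete. Hence no learning procedure, with or without a model, is efficient
on all Karma economies unless PPAD has efficient randomized algorithms. Second, an economy can
have exponentially many SNEs with the same karma supply. Third, there is an economy in which
fictitious play with exact best responses fails to approach the set of SNEs from every
initialization. All three results follow from one embedding theorem. It shows that the
exogenous urgency process can force the population to solve a feedback circuit, using the
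distribution of bids as its memory.
\end{abstract}

\section{Introduction}

In a Karma economy \cite{censi,self}, the members of a large population repeatedly meet in
pairs and bid tokens for a resource. The winner pays its bid, and the proceeds are shared
among everyone. An agent who wins today therefore gives up part of its claim on tomorrow. The
interaction is modeled as a Dynamic Population Game (DPG) \cite{dpg}, and its efficiency and
fairness are evaluated at a Stationary Nash Equilibrium (SNE).

Such an evaluation presumes that the population can find the equilibrium. Cederle, Bolognani
and Susto \cite{source} tested this by combining fictitious play with Deep Q-Networks. In two
economies, their algorithm FP-DQN came close to the equilibrium found by a centralized solver.
They left open the convergence of learning from scratch and the uniqueness of the SNE.

There were reasons to hope for positive answers. General stationary mean field games are
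intractable \cite{yardim}, but in that class a reduction may choose how the primitives depend
on the population. In a Karma economy this dependence is fixed. Agents are identical, their
urgencies evolve independently, and they all take part in one anonymous first-price auction.
We therefore ask: \emph{is this structure enough to make equilibria learnable?} We show that
it is not.

\begin{itemize}
\item \textbf{Hardness.} Finding an $\varepsilon$-SNE is PPAD-complete for inverse-polynomial
$\varepsilon$. It is also PPAD-hard to approximate an equilibrium policy within a constant at
every state (Theorem~\ref{thm:hard}).
\item \textbf{Multiplicity.} An economy of size polynomial in $n$ can have $2^n$ equilibria
with the same average karma. A four-state economy can already have two strict equilibria with
different welfare (Theorem~\ref{thm:many}).
\item \textbf{Non-convergence.} The iteration behind FP-DQN, run without learning or sampling
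error, can fail for every initialization, tie-breaking rule and episode length
(Theorem~\ref{thm:fp}). This needs no complexity assumption.
\end{itemize}

The main tool is Theorem~\ref{thm:embed}, which describes \emph{all} sufficiently accurate
equilibria of a family of Karma economies. The obstacle is that budgets, prices and the value
of karma are all endogenous, so a reduction cannot assign any of them directly.

\section{Related Works}

\paragraph{Equilibria and learning in Karma economies}
The model is due to Censi et al.\ \cite{censi} and Elokda et al.\ \cite{self}. Equilibria are
usually computed by evolutionary dynamics \cite{dpg}, which can be costly: one recent
application reports a run of about 48 hours \cite{ev}. Berriaud et al.\ \cite{berriaud} prove
convergence of an adaptive pacing rule under additional assumptions. They study a different
game, with second-price payments and long-run average costs, so their result does not conflict
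with ours. Multiple steady states are familiar from search models of money \cite{kw}, and our
four-state example is in that spirit. We know of no earlier hardness, multiplicity or
non-convergence theorem for the Karma DPG.

\paragraph{Complexity of equilibria}
The closest result is that of Yardim, Goldman and He \cite{yardim}. They prove
PPAD-completeness for stationary mean field games whose primitives are arithmetic expressions
in the population distribution, supplied as part of the input. Static first-price auctions are
PPAD-hard with subjective priors \cite{fpa,dfpa} or with a specially designed tie-breaking
rule \cite{chenpeng}. Pacing games with many buyers and goods are PPAD-hard as well
\cite{pacing}. A Karma economy has none of these sources of freedom. We reduce from
\textsc{Pure-Circuit} \cite{pure}, as does \cite{dfpa}. Simulating its gates by thresholds is
standard. What is new is their realization inside a Karma economy.

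\paragraph{Fictitious play}
Fictitious play converges in potential and in monotone mean field games
\cite{cardaliaguet,perrin}, and it can cycle in finite games \cite{shapley}. Our argument uses
the best-response gap, which is a Lyapunov function in stable games \cite{hs}. The idea that
the opposite definiteness condition makes a mixed equilibrium unstable is also known
\cite{bhh}. We show that this situation occurs in a Karma economy and persists in the full
discrete iteration over policies and state distributions.

\section{Preliminaries}

We use the model of \cite{source} and its convention of placing discrete arguments in square
brackets. Dependence on the mean field is usually suppressed. Throughout, the discount factor
$\alpha\in(0,1)$ is a fixed rational number.

\paragraph{Karma Economies}
An economy consists of a finite set of urgency states $s$ with values $u[s]\ge0$, an
irreducible Markov chain $\phi$ on this set, an integer karma cap $K$, and an average karma
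$\bar k\in(0,K)$. As in \cite{source}, different urgency states may have the same value. An
agent in state $x=[s,k]$, with $k\in\{0,\dots,K\}$, bids $a\in\{0,\dots,k\}$. A \emph{mean
field} is a pair $(\mu,\pi)\in\cM\times\Pi$, where $\cM$ is the set of state distributions
with mean karma $\bar k$ and $\Pi$ is the set of stationary policies. It determines
\[
q[x,a]=\mu[x]\pi[a|x],\qquad \nu[a]=\sum_x q[x,a],\qquad
\gamma[a]=\sum_{a'<a}\nu[a']+\tfrac12\nu[a].
\]
A bid $a$ wins with probability $\gamma[a]$. A winner earns $u[s]$ and pays $a$. If $Y$ is the
agent's karma after payment, its next karma is $\min\{K,Y+R\}$. The \emph{rebate}
$R\in\{\lfloor\rho\rfloor,\lceil\rho\rceil\}$ is drawn independently with mean $\rho$, and
$\rho=\rho(\mu,\pi)\in[0,K]$ is chosen to conserve karma in the population:
\begin{equation}\label{eq:rho}
\E\min\{K,Y+R\}=\E\min\{K,Y+\rho\}=\bar k .
\end{equation}
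Without overflow at the cap, $\rho$ is the average payment, and this is exactly the
pay-bid-to-society kernel of \cite{self,source}. The treatment of overflow is not specified in
\cite{source}. We return it to the population, as is done in \cite{ev}. We write
$\Phi(\mu,\pi)\in\cM$ for the state distribution after one step.

\paragraph{Exact and Approximate Equilibria}
Against a fixed mean field, the optimal values solve
\begin{equation}\label{eq:bellman}
\begin{aligned}
W[s,j]&=\alpha\sum_{s'}\phi[s'|s]\;\E\,V[s',\min\{K,j+R\}],\\
Q[s,k,a]&=\gamma[a]\big(u[s]+W[s,k-a]\big)+(1-\gamma[a])W[s,k],\qquad
V[s,k]=\max_{a\le k}Q[s,k,a].
\end{aligned}
\end{equation}
Value iteration shows that $V$ and $W$ are nondecreasing in karma. The \emph{regret} of bid
$a$ at $x$ is $V[x]-Q[x,a]$. A bid is \emph{greedy} if its regret is zero.

\begin{definition}
A mean field is an SNE if $\Phi(\mu,\pi)=\mu$ and $\pi$ uses only greedy bids at every state.
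It is an $\varepsilon$-SNE if
\[
\Res(\mu,\pi):=\max\Big\{\norm{\Phi(\mu,\pi)-\mu}_1,\
\sum_{x,a}q[x,a]\big(V[x]-Q[x,a]\big)\Big\}\le\varepsilon .
\]
\end{definition}

The second term is at most the usual exploitability $\sum_x\mu[x](V[x]-V^\pi[x])$, where
$V^\pi$ is the value of $\pi$. Our negative results therefore hold for exploitability too. We
need the following continuity estimates, in which $(s_t)$ is the urgency chain. All proofs are
in the appendix.

\begin{lemma}\label{lem:lip}
Equation \eqref{eq:rho} has a unique solution. Let
$\omega[s]=\sum_{t\ge1}t\alpha^t\,\E(u[s_t]\mid s_0=s)$. Then $0\le W[s,j]\le\omega[s]$, and
any two mean fields satisfy
\begin{gather*}
\norm{\gamma-\gamma'}_\infty\le\norm{q-q'}_1,\qquad
|\rho-\rho'|\le\frac{2K^2}{K-\bar k}\norm{q-q'}_1,\\
|W[s,j]-W'[s,j]|\le\omega[s]\big(\norm{\gamma-\gamma'}_\infty+|\rho-\rho'|\big).
\end{gather*}
In particular $\Phi$, $Q$ and $\Res$ are Lipschitz on $\cM\times\Pi$.
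\end{lemma}

\section{Embedding Feedback Circuits in a Karma Economy}

We first describe the circuits that an economy will be made to solve.

\begin{definition}[Switch network]
A switch network consists of an integer $M\ge2$ and $n\ge1$ switches $e=(a_e,b_e,c_e)$. Each
has a write position $a_e\in\{2,\dots,M\}$, a read position $b_e\in\{2,\dots,M\}$ and a
rational offset $c_e\in[-2,2]$. For $z\in[0,1]^n$ put
\begin{gather*}
Z[a]=\sum_{e:\,a_e=a}z_e,\qquad D_0[a]=4n(4M-a),\qquad D[a](z)=D_0[a]+Z[a-1]-Z[a+1],\\
\theta_e=\frac{D_0[b_e]+c_e}{D_0[a_e]}\in[\tfrac12,2],\qquad
A_e(z)=\theta_eD[a_e](z)-D[b_e](z).
\end{gather*}
For $\zeta>0$, the vector $z$ is a $\zeta$-solution if, for every $e$, $A_e(z)\ge\zeta$ implies
$z_e\ge1-\zeta$ and $A_e(z)\le-\zeta$ implies $z_e\le\zeta$.
\end{definition}

\paragraph{The Economy}
Given a network and a large perfect square $T$, set
\[
K=3T,\qquad \bar k=T/2,\qquad \eta=T^{-6},\qquad m=T^{-3/2},\qquad
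\varepsilon=T^{-60},\qquad \delta=nM^3T^{-1/2}.
\]
There are two urgency states of value $1$, called $\rs$ and $\pr$. From $\rs$ the chain enters
one of several \emph{tracks}, each a path of states in positions $1,\dots,T-1$. Each track
$\ell$ in the following table is entered with probability $w_\ell T^{-1/2}$ and has one
\emph{active} state $s_\ell$, in position $t_\ell$.
\begin{center}
\begin{tabular}{llll}
\toprule
Track $\ell$ & Position $t_\ell$ & Value $u[s_\ell]$ & Weight $w_\ell$\\
\midrule
background $a\in\{1,\dots,2M+1\}$ & $a$ & $\eta$ & $\beta[a]:=2n(4M-a)+n-|\{e:a_e=a\}|$\\
switch $e$ & $a_e+b_e$ & $\alpha\eta\theta_e$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
The remaining probability goes to one more track, which has no active state. Track states that
are not active are \emph{idle} and have value $0$.

From a track state the chain jumps to $\pr$ with probability $\eta^2$, except that this
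probability is $\eta$ at the active state of a switch. Otherwise the chain advances along the
track, whose last state leads to $\rs$. From $\pr$ it passes through $T$ further states of
value $0$ and then returns to $\rs$. These states and $\pr$ form the \emph{detour}. The chain
is irreducible. The \emph{switch states} of an agent are $x_e=[s_e,a_e+b_e]$.

\begin{theorem}[Embedding]\label{thm:embed}
There are constants $\delta_0,C>0$, depending only on $\alpha$, such that for
$\delta\le\delta_0$ this economy is well defined, has at most $T^2$ urgency states, and has the
following properties.
\begin{enumerate}
\item[(i)] In every $\varepsilon$-SNE, the probabilities $z_e=\pi[a_e+1|x_e]$ form a
$C\delta$-solution of the network.
\item[(ii)] If $y\in\{0,1\}^n$ satisfies $(2y_e-1)A_e(y)>C\delta$ for all $e$, then some exact
SNE bids $a_e+y_e$ at each $x_e$.
\end{enumerate}
\end{theorem}

The construction rests on three ideas. First, \emph{karma acts as a clock}. Agents spend
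everything at $\rs$ and save while idle, and the karma supply forces $\rho\approx1$. An agent
who reaches an active state in position $t$ therefore holds exactly $t$ tokens with high
probability.

Second, \emph{the bid distribution acts as a memory}. The background tracks make $\gamma$
strictly concave on the relevant positive bids, which confines switch $e$ to the bids $a_e$ and
$a_e+1$. Its choice is recorded in the neighboring slopes:
$\gamma[a+1]-\gamma[a]\approx\frac m2D[a](z)$.

Third, \emph{a rare but important event reads this memory without disturbing it}. A switch
agent saves mainly for $\pr$, where it would bid everything it has left. The value of its
marginal token is thus proportional to the slope of $\gamma$ at $b_e$. Too few agents actually
reach $\pr$ to alter that slope. As a result, influence can be directed from any position to
any other.

\section{Limits of Equilibrium Learning in Karma DPGs}

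\paragraph{Computational Hardness}
An instance lists rational $u$, $\phi$, $\bar k$ and $\varepsilon$, and gives $K$ in unary.
The state space thus has polynomial size, and a best response is computable in polynomial time.

\begin{theorem}\label{thm:hard}
For every fixed rational $\alpha\in(0,1)$, finding an $\varepsilon$-SNE of a Karma economy is
PPAD-complete. Hardness holds for $\varepsilon=K^{-60}$, urgency values in $(0,1]$ and a
strictly positive matrix $\phi$. It is PPAD-hard even to output a policy that is, at every
state, within total variation distance $1/24$ of the policy of some $\varepsilon$-SNE.
\end{theorem}

A learning procedure with polynomially many agents, interactions and computation steps can be
simulated from the description of the economy. Suppose that such a procedure reached an
$\varepsilon$-SNE of every economy with probability at least $2/3$, using resources polynomial
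in the instance size and $1/\varepsilon$. Then every problem in PPAD would have a randomized
polynomial-time algorithm. This applies equally to model-free learning and to centralized
solvers.

\paragraph{Multiplicity of Equilibria}
The next result settles the uniqueness question. Recall that the average karma is part of the
economy, so it is the same in all equilibria.

\begin{theorem}\label{thm:many}
\begin{enumerate}
\item[(i)] For every fixed rational $\alpha\in(0,1)$ and every $n$, some Karma economy of size
polynomial in $n$ has $2^n$ SNEs with pairwise different bid distributions.
\item[(ii)] Let $K=1$, $\bar k=1/2$ and $\alpha>23/30$, and let urgency be i.i.d.\ uniform on
$\{1,3\}$. There are two SNEs, each with a unique greedy bid at every state, whose mean rewards
per step are $1$ and $9/8$.
\end{enumerate}
\end{theorem}

Both equilibria in (ii) satisfy the action-gap assumption of \cite{source}. The first performs
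no better than allocation by a coin toss.

\paragraph{Failure of Fictitious Play}
Consider FP-DQN \cite[Algorithm~1]{source} with an infinite population and an exact best
response in place of the neural network. Fix an episode length $H\ge1$. Given
$(\bar\mu_i,\bar\pi_i)$, let $\pi_i$ be any deterministic policy that is greedy against this
mean field. Let $\mu_i$ be the result of applying $\Phi(\cdot,\bar\pi_i)$ to $\bar\mu_i$ a
total of $H$ times. Then set
\begin{equation}\label{eq:fp}
\bar\mu_{i+1}=(1-h_i)\bar\mu_i+h_i\mu_i,\qquad \bar\pi_{i+1}=(1-h_i)\bar\pi_i+h_i\pi_i .
\end{equation}
The step size in \cite{source} is $h_i=1/(i+1)$.

\begin{theorem}\label{thm:fp}
For every rational $\alpha\in(0,1)$ there is a Karma economy in which \eqref{eq:fp} satisfies
\[
\limsup_{i\to\infty}\Res(\bar\mu_i,\bar\pi_i)>0
\]
for every initial mean field, every $H$, every choice of the policies $\pi_i$, and all step
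sizes $h_i\in(0,1]$ with $h_i\to0$ and $\sum_ih_i=\infty$. In particular, the distance from the
iterates to the set of SNEs does not tend to zero.
\end{theorem}

\paragraph{Discussion and Limitations}
These are worst-case results, and they do not contradict the experiments of \cite{source},
which use two or three urgency states. Our urgency chains are long, and the switches hold an
inverse-polynomial share of the population. The equilibria of Theorem~\ref{thm:many}(i) may
therefore be close in aggregate, and the persistent error in Theorem~\ref{thm:fp} may be small.
That theorem concerns exact best responses and makes no claim about a particular trained
network. We have not optimized the exponent $60$.

\section{Conclusions}

Symmetry, anonymity and conservation of karma do not make the Karma DPG easy. Its equilibria
are as hard to find as those of general two-player games, they need not be unique, and
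fictitious play need not approach them. Barring efficient algorithms for PPAD, a guarantee of
efficient learning must restrict the economy, change the mechanism or accept coarser accuracy.
The complexity for i.i.d.\ urgency and for constant $\varepsilon$ remains open.

\paragraph{Broader Impact}
A designer who evaluates a Karma economy at one computed equilibrium should also check whether
others exist, since they can differ in welfare.

\appendix
\section{Appendix}

Section~\ref{app:lip} proves Lemma~\ref{lem:lip}, and Section~\ref{app:embed} proves the
embedding theorem. Sections~\ref{app:hard}--\ref{app:fp} derive its three consequences.

\subsection{Complete derivation for Lemma~\ref{lem:lip}}\label{app:lip}

The function $f(\rho)=\E\min\{K,Y+\rho\}$ is continuous and concave, and
$f(0)\le\bar k<K=f(K)$. So \eqref{eq:rho} has a solution $\rho<K$. By concavity,
$f(\rho)-f(\rho')\ge(\rho-\rho')(K-\bar k)/K$ for $\rho'<\rho$, which gives uniqueness. The
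bound on $\gamma$ is immediate. Replacing $q$ by $q'$ changes $f$ by at most
$K\norm{q-q'}_1+K\norm{\gamma-\gamma'}_\infty$, and the bound on $\rho$ follows.

The number $W[s,j]$ is the supremum over policies of the discounted reward from time $1$ on,
so it lies in $[0,\omega[s]]$. Run one policy against both mean fields, with the same urgency
path and the same uniform random variables. In particular, let $R=\lfloor\rho+U\rfloor$ with
$U$ uniform on $[0,1)$. The rewards at time $t$ agree unless the runs have separated at one of
the first $t$ rebates or $t$ auctions. Given the urgency path, this has probability at most
$t(|\rho-\rho'|+\norm{\gamma-\gamma'}_\infty)$. Sum over $t$ and take suprema. \qed

\subsection{Complete derivation for Theorem~\ref{thm:embed}}\label{app:embed}

Constants in $O(\cdot)$ depend only on $\alpha$. We take $\delta_0$ small, which also makes $T$
large. Note that $nM^3\le\sqrt T$ and $T^{-2}\le\delta m$. There are $O(\sqrt T)$ tracks, and
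hence at most $T^2$ urgency states. Since $6\le\beta[a]\le8nM$, we have
$\sum_\ell w_\ell=O(nM^2)$. The entry probabilities in the table thus sum to $O(\delta)<1$.

Call $(\mu,\pi)$ \emph{admissible} if $\norm{\Phi(\mu,\pi)-\mu}_1\le\varepsilon$ and the
$q$-weighted regret, summed over all states \emph{other than the switch states}, is at most
$\varepsilon$. Steps 1--6 apply to every admissible mean field. ``Mass'' refers to $q$.

\paragraph{Step 1: the urgency chain}
Follow a tagged agent $(s_t,k_t,a_t,R_t)_{0\le t\le2T}$ who starts from $\mu$ and plays $\pi$,
with $\gamma$ and $\rho$ held fixed. Its rebates are i.i.d.\ and independent of its urgency
path. Markov kernels do not expand $\ell^1$ distances, so its law at time $t$ is within
$t\varepsilon$ of its law at time $0$. We use this throughout to pass between probabilities and
masses.

An agent on the detour at time $T+1$ entered $\pr$ at one of the times $1,\dots,T+1$. So the
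detour has mass $O(T\eta)=O(T^{-5})$, and the tagged agent meets it by time $2T$ with
probability $O(T^{-5})$. Any $T$ consecutive times contain at most one visit to $\rs$, and
exactly one if they avoid the detour. Hence
\begin{equation}\label{eq:clock}
\P(s_t=\rs)=1/T+O(T^{-5}),\qquad \sum_k\mu[s_\ell,k]\le w_\ell m+O(T^{-5}).
\end{equation}
The second bound holds because an agent at $s_\ell$ entered track $\ell$ from $\rs$ exactly
$t_\ell$ steps earlier. In particular, the states that are not idle have mass $O(1/T)$.

Let $s_e^+$ be the track state that follows $s_e$. We have
\begin{equation}\label{eq:omega}
\omega[\pr]=O(T^{-100}),\qquad \omega[\rs]=O(\eta),\qquad
\omega[s]=O(\eta^2)\ \text{ for $s=s_e^+$ or $s$ active background}.
\end{equation}
Indeed, the $T$ states after $\pr$ have value $0$. In each of the $T-1$ steps after $\rs$, the
expected value is at most $3\eta$. In the last case, for $1\le t<T/2$ the only possible state
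of positive value is $\pr$, which has probability at most $\eta^2$. The remaining terms of
$\omega$ are exponentially small in $T$.

\paragraph{Step 2: agents bid everything at spending states}
Call $\rs$, $\pr$ and the active background states \emph{spending} states. They satisfy
$u[s]\ge\eta$ and $\omega[s]=O(\eta)u[s]$. For $a<k$, \eqref{eq:bellman} gives
\begin{equation}\label{eq:allin}
Q[s,k,k]-Q[s,k,a]\ \ge\ \tfrac12u[s]\big(\nu[a]+\nu[k]\big)-\omega[s].
\end{equation}
Put $\chi=T^{-5}$. Bids $a$ with $\nu[a]\le\chi$ have total mass at most $(K+1)\chi$. Any other
bid $a<k$ at a spending state has regret at least $u[s]\chi/4$, so such bids have mass at most
$4\varepsilon/(\eta\chi)$. Thus bids $a<k$ at spending states have mass $O(T^{-4})$.

At $\pr$ the same argument works with $\chi=T^{-30}$ and $u[\pr]=1$, and gives mass
$O(T^{-29})$. Moreover,
\begin{equation}\label{eq:probe}
0\le V[\pr,k]-\gamma[k]\le\omega[\pr].
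\end{equation}

\paragraph{Step 3: idle agents save}
Consider a quadruple $(s,k,a,r)$ with $s$ idle, $a\le k$ and $r$ a possible rebate. Put
$p=q[s,k,a]\,\P(R=r)$ and $k'=\min\{K,k+r\}$. We claim that
\begin{equation}\label{eq:marginal}
p>T^{-8}\ \text{ and }\ k'\ge1\quad\Longrightarrow\quad V[\pr,k']-V[\pr,k'-1]\ge T^{-28}/8 .
\end{equation}
Both $\gamma[a]$ and $1-\gamma[a]$ are at least $\nu[a]/2\ge p/2$. Counting the agents who
lose and then jump to $\pr$ gives $\mu[\pr,k']\ge\eta^2p^2/2-\varepsilon$. By Step 2,
$\nu[k']\ge T^{-28}/2-O(T^{-29})$. Since $\gamma[k']-\gamma[k'-1]\ge\nu[k']/2$, the claim
follows from \eqref{eq:probe}.

Call the quadruple \emph{wasteful} if $\min\{K,k-a+r\}<k'$. Comparison with the bid $0$ shows
that $a$ has regret at least $\gamma[a](W[s,k]-W[s,k-a])$. By \eqref{eq:marginal} and the
monotonicity of $V$, a wasteful quadruple with $p>T^{-8}$ would contribute weighted regret at
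least
\[
p\cdot\frac p2\cdot\alpha\eta^2\cdot\frac{T^{-28}}8\ \ge\ \frac{\alpha}{16}T^{-56}\ >\ \varepsilon .
\]
This is impossible. There are $O(T^4)$ quadruples, so the wasteful ones have total probability
$O(T^{-4})$.

Let $\cG$ be the event that, up to time $2T$, the tagged agent avoids the detour, bids
everything at spending states, and meets no wasteful quadruple. Then $\P(\cG^c)=O(T^{-3})$. On
$\cG$, every idle step satisfies $k_{t+1}=\min\{K,k_t+R_t\}$.

\paragraph{Step 4: the mean rebate is close to one}
Let $S_j=R_{2T-j}+\dots+R_{2T-1}$. Let $\tau\in\{1,\dots,T\}$ be the index with
$s_{2T-\tau}=\rs$, and put $\tau=0$ if there is none. Then $\tau$ is independent of the rebates,
and $\P(\tau=j)=1/T+O(T^{-5})$ for $1\le j\le T$. All positions beyond $2M+1$ are idle, so
\begin{equation}\label{eq:lower}
k_{2T}\ge\min\{K,S_{(\tau-2M-2)^+}\}\quad\text{on }\cG .
\end{equation}
For $j\le T$ we have $\operatorname{Var}S_j\le T$, and hence
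$\E\min\{K,S_j\}\ge j\min\{\rho,3\}-\sqrt T$. Taking expectations gives
\[
T/2+O(1)=\E k_{2T}\ge\min\{\rho,3\}\big(T/2-O(M)\big)-O(\sqrt T).
\]
Therefore $\rho\le1+O(T^{-1/2})$, and in particular $R\le2$.

A positive idle bid that is not wasteful has $k-a+r\ge K$. This forces $a\le2$ and $k\ge K-1$.
So bids $a\ge3$ have mass $O(1/T)$, and each of them loses with probability $O(1/T)$. Say that
a visit to $\rs$ \emph{fails} if the agent bids at least $3$ and loses. Given the urgency path
and the past, this has probability $O(1/T)$. On $\cG$, a visit that does not fail leaves at
most $2$ tokens after payment. Consequently
$\E k_{2T}\le2+\E S_\tau+K\cdot O(1/T)=\rho T/2+O(1)$. Together with the previous bound,
\begin{equation}\label{eq:one}
\P(R\ne1)=|\rho-1|=O(T^{-1/2}).
\end{equation}

By Hoeffding's inequality, $S_{2T}\le5T/2$ and $S_{T-2M-2}\ge T/2$ except with probability
$e^{-\Omega(T)}$. On $\cG$ there are two visits to $\rs$ before time $2T$. Both fail with
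probability $O(T^{-2})$, and otherwise $k_{2T}\le2+S_{2T}$. Using also \eqref{eq:lower} with
$\tau=T$, we obtain
\begin{equation}\label{eq:tails}
\mu\{k\ge K-1\}=O(T^{-2}),\qquad \mu\{s=\rs,\ k<T/2\}=O(T^{-3}).
\end{equation}
Hence positive idle bids have mass $O(T^{-2})$, and
\begin{equation}\label{eq:win}
1-\gamma[a]=O(1/T)\quad\text{for all }a\ge1 .
\end{equation}

\paragraph{Step 5: the bid distribution}
By Step 2, \eqref{eq:clock}, \eqref{eq:tails} and \eqref{eq:win}, with probability
$1/T-O(T^{-2})$ the tagged agent starts at $\rs$ and pays all its karma. Given this, it follows
track $\ell$ to $s_\ell$ and receives $t_\ell$ rebates equal to $1$ with probability
$w_\ell T^{-1/2}(1-O(MT^{-1/2}))$. On $\cG$ it then holds exactly $t_\ell$ tokens. So
\[
\mu[s_\ell,t_\ell]\ge w_\ell m\big(1-O(MT^{-1/2})\big)-O(T^{-3}).
\]
Comparing with \eqref{eq:clock} and summing over the tracks gives
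\begin{equation}\label{eq:active}
\sum_\ell\Big(\big|\mu[s_\ell,t_\ell]-w_\ell m\big|+\sum_{k\ne t_\ell}\mu[s_\ell,k]\Big)
=O(\delta m).
\end{equation}
Idle states, the detour and $\rs$ together put mass $O(T^{-2})$ on the bids $1,\dots,2M+1$.
Therefore
\begin{equation}\label{eq:nu}
\nu[a]/m=\beta[a]+\sum_e\pi[a|x_e]+O(\delta),\qquad 1\le a\le2M+1 .
\end{equation}
Define $d[a]=(\nu[a]+\nu[a+1])/m$, so that $\gamma[a+1]-\gamma[a]=md[a]/2$. For $1\le a\le2M$,
\begin{equation}\label{eq:d}
d[a]=D_0[a]+\sum_e\Big(\pi[a|x_e]+\pi[a+1|x_e]-\mathbf 1\{a_e\in\{a,a+1\}\}\Big)+O(\delta).
\end{equation}
In particular $|d[a]-D_0[a]|\le n+O(\delta)$, whatever is played at the switch states.

\paragraph{Step 6: incentives at a switch}
Fix $e$ and let $k=a_e+b_e\le2M$. For $0\le j\le k$ put
\begin{equation}\label{eq:g}
g[j]=\E\gamma[j+R]=\gamma[j+1]+\tfrac m2\big((\rho-1)^+d[j+1]-(1-\rho)^+d[j]\big).
\end{equation}
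The state $s_e^+$ has value $0$, so $V[s_e^+,\cdot]=W[s_e^+,\cdot]$. Thus
$W[s_e,j]=\alpha\eta(g[j]+\psi[j])$, where by \eqref{eq:omega} and \eqref{eq:probe}
\begin{equation}\label{eq:psi}
\psi[j]=\E\big(V[\pr,j+R]-\gamma[j+R]\big)+\frac{1-\eta}{\eta}\,\E W[s_e^+,j+R]=O(\eta).
\end{equation}
The rescaled value $F[a]=Q[x_e,a]/(\alpha\eta)$ is therefore
\begin{equation}\label{eq:F}
F[a]=\theta_e\gamma[a]+g[k-a]+(1-\gamma[a])\big(g[k]-g[k-a]\big)
+\gamma[a]\psi[k-a]+(1-\gamma[a])\psi[k].
\end{equation}
By \eqref{eq:one} and \eqref{eq:d}, $g[j]=\gamma[j+1]+O(\delta m)$ for $1\le j<k$, and
$g[0]\le\gamma[1]+O(\delta m)$. For $1\le a<k$, both factors in the third term of \eqref{eq:F}
are $O(1/T)$ by \eqref{eq:win}. Hence
\[
F[a]=\theta_e\gamma[a]+\gamma[k-a+1]+O(\delta m),\qquad 1\le a<k .
\]
For $a=k$ this holds with ``$\le$'', because
$\gamma[k]g[0]+(1-\gamma[k])g[k]\le\gamma[1]+(1-\gamma[k])(1-\gamma[1])+O(\delta m)$. It
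follows that
\begin{equation}\label{eq:incr}
\tfrac2m\big(F[a+1]-F[a]\big)=\theta_ed[a]-d[k-a]+O(\delta),\qquad 1\le a\le k-2,
\end{equation}
with ``$\le$'' for $a=k-1$. Note that $a_e\le k-2$. Now
\[
\theta_eD_0[a]-D_0[k-a]=c_e+4n(\theta_e+1)(a_e-a),
\]
and replacing $D_0$ by $d$ changes this by at most $n(\theta_e+1)+O(\delta)$. So the right side
of \eqref{eq:incr} is at least $2$ for $a<a_e$ and at most $-2$ for $a>a_e$. Finally,
$F[0]\le\theta_e/2+1+O(\eta)$, whereas $F[1]\ge\theta_e+1-O(1/T)$. We conclude that
\begin{equation}\label{eq:two}
\text{at $x_e$, every bid other than $a_e$ and $a_e+1$ has regret at least }\alpha\eta m .
\end{equation}

Let $z_e=\pi[a_e+1|x_e]$. Suppose that at every switch state $\pi$ gives these other bids
probability at most $1/T$. Then \eqref{eq:d} reads $d[a]=D[a](z)+O(\delta)$, and
\eqref{eq:incr} gives
\begin{equation}\label{eq:G}
G_e:=\frac{2}{\alpha\eta m}\big(Q[x_e,a_e+1]-Q[x_e,a_e]\big)=A_e(z)+O(\delta).
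\end{equation}
Let $C$ exceed the constant in \eqref{eq:G} by $1$.

\paragraph{Proof of (i)}
An $\varepsilon$-SNE is admissible, and $\mu[x_e]\ge m/2$ by \eqref{eq:active}. The bids in
\eqref{eq:two} then have probability at most $2\varepsilon/(\alpha\eta m^2)\le1/T$, so
\eqref{eq:G} applies. If $A_e(z)\ge C\delta$, then $G_e\ge\delta$, and the bid $a_e$ has
probability at most $4\varepsilon/(\alpha\eta m^2\delta)\le1/T$. Thus
$z_e\ge1-2/T\ge1-C\delta$. In the same way, $A_e(z)\le-C\delta$ gives $z_e\le1/T$.

\paragraph{Proof of (ii)}
Let $\Pi_y$ be the set of policies that bid $a_e+y_e$ at every $x_e$. Map
$(\mu,\pi)\in\cM\times\Pi_y$ to the set of pairs $(\Phi(\mu,\pi),\pi')$ in which
$\pi'\in\Pi_y$ is greedy against $(\mu,\pi)$ at all other states. This correspondence has
nonempty convex values, and its graph is closed by Lemma~\ref{lem:lip}. Kakutani's theorem
gives a fixed point, which is admissible. By \eqref{eq:two} and \eqref{eq:G}, the prescribed
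bid is greedy at each $x_e$ as well. So the fixed point is an SNE. \qed

\subsection{Complete derivation for Theorem~\ref{thm:hard}}\label{app:hard}

\paragraph{Hardness}
An instance of \textsc{Pure-Circuit} is a set of nodes and a set of gates, each on three
distinct nodes, such that every node is the output of exactly one gate. A solution assigns $0$,
$1$ or $\bot$ to each node, subject to the following rules.
\begin{itemize}
\item NOR has two inputs and one output. If both inputs are $0$, the output is $1$. If some
input is $1$, the output is $0$.
\item PURIFY has one input and two outputs. At least one output lies in $\{0,1\}$. If the input
lies in $\{0,1\}$, both outputs equal it.
\end{itemize}
Finding a solution is PPAD-complete \cite[Theorem~2.1]{pure}.

Add one auxiliary node for each NOR gate, number all nodes $1,\dots,N$, and put $M=3N+1$. All
write positions will be multiples of $3$. Writing $X_i=Z[3i]$, we then have $D[3i]=D_0[3i]$ and
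$D[3i\pm1]=D_0[3i\pm1]\pm X_i$. So the switch $(3j,3i-1,-c)$ has $A_e=X_i-c$, and the switch
$(3j,3i+1,c)$ has $A_e=c-X_i$. Each contributes its $z_e$ to $X_j$, and we call it a switch
into $j$.
\begin{itemize}
\item For PURIFY with input $i$ and outputs $j,j'$, use a switch into $j$ with
$A_e=X_i-\frac14$ and a switch into $j'$ with $A_e=X_i-\frac34$.
\item For NOR with inputs $i,i'$, auxiliary node $l$ and output $j$, use two switches into $l$,
with $A_e=X_i-\frac12$ and $A_e=X_{i'}-\frac12$, and a switch into $j$ with $A_e=\frac12-X_l$.
\end{itemize}
Given a $\frac18$-solution, assign $0$ to an original node $i$ if $X_i\le\frac18$, assign $1$
if $X_i\ge\frac78$, and assign $\bot$ otherwise.

For PURIFY, an input in $\{0,1\}$ is copied to both outputs. In addition, $X_i\ge\frac12$ makes
$j$ equal to $1$, and $X_i\le\frac12$ makes $j'$ equal to $0$. For NOR, two zero inputs give
$X_l\le\frac14$ and hence output $1$. An input equal to $1$ gives $X_l\ge\frac78$ and hence
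output $0$. So every $\frac18$-solution solves the circuit.

Choose a square $T$, polynomial in $N$, with $\delta\le\delta_0$ and $C\delta\le1/24$. The
economy can be written down in polynomial time. By Theorem~\ref{thm:embed}(i), every
$T^{-60}$-SNE yields a $\frac1{24}$-solution $z$. Each $A_e$ above is $2$-Lipschitz in the
maximum norm. Therefore any $\hat z\in[0,1]^n$ with $\norm{\hat z-z}_\infty\le\frac1{24}$ is a
$\frac18$-solution.

To obtain strictly positive data, mix $u$ with the constant $1$, and mix each row of $\phi$
with the uniform distribution, in both cases with weight $T^{-120}$. At any given mean field
this leaves $\gamma$ and $\rho$ unchanged. It changes $\Phi$ in $\ell^1$ and $Q$ in
$\ell^\infty$ by $O(T^{-120})$. Since $K=3T$, a $K^{-60}$-SNE of the perturbed economy is a
$T^{-60}$-SNE of the original one. Both hardness claims follow.

\paragraph{Membership}
Consider the self-map $(\mu,\pi)\mapsto(\Phi(\mu,\pi),\pi')$ of the polytope $\cM\times\Pi$,
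where $\pi'[\cdot|x]$ is the Euclidean projection of $\pi[\cdot|x]+Q[x,\cdot]$ onto the
simplex. At rational points it is exactly computable in polynomial time, because \eqref{eq:rho}
is piecewise linear and \eqref{eq:bellman} is solved by a linear program. By
Lemma~\ref{lem:lip}, it has a Lipschitz constant of polynomial bit length. For such maps,
finding a point that moves by at most a given rational tolerance is in PPAD \cite{ey}. The
variational inequality for the projection gives
\[
V[x]-\sum_a\pi[a|x]Q[x,a]\le\big(\sqrt2+\norm{Q[x,\cdot]}_2\big)\,
\norm{\pi'[\cdot|x]-\pi[\cdot|x]}_2 .
\]
So a tolerance of polynomial bit length yields an $\varepsilon$-SNE. \qed

\subsection{Complete derivation for Theorem~\ref{thm:many}}

(i) Take $M=3n$ and the switches $(3e,3e-1,-\frac12)$ for $e=1,\dots,n$. Then
$A_e(z)=z_e-\frac12$. For a large enough $T$, polynomial in $n$, Theorem~\ref{thm:embed}(ii)
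applies to every $y\in\{0,1\}^n$. By \eqref{eq:nu}, the resulting SNE has
$\nu[3e+1]/m=\beta[3e+1]+y_e+O(\delta)$. So the bid distributions are pairwise different.

(ii) The uniform distribution on the four states is stationary under every policy. The mean
payment is $\bar p=\nu[1]\gamma[1]$, where $\gamma[1]=1-\nu[1]/2$, and \eqref{eq:rho} gives
$1-\rho=1/(1+2\bar p)$. The difference $\lambda=W[s,1]-W[s,0]$ does not depend on $s$. Since
$\gamma[1]-\gamma[0]=\frac12$, a token holder strictly prefers to bid $1$ if
$u>\hat u:=2\gamma[1]\lambda$, and strictly prefers to bid $0$ if $u<\hat u$. Equation
\eqref{eq:bellman} becomes $\lambda=\alpha(1-\rho)\big(\lambda+\frac12\E(u-\hat u)^+\big)$,
that is,
\[
\hat u=\kappa\,\E(u-\hat u)^+,\qquad
\kappa=\frac{\gamma[1]\,\alpha(1-\rho)}{1-\alpha(1-\rho)} .
\]
Since $\E(u-1)^+=1$, we have $\hat u<1$ if $\kappa<1$, and $1<\hat u<3$ if $\kappa>1$.

If all token holders bid $1$, then $\nu[1]=\frac12$, $1-\rho=\frac47$ and
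$\kappa=3\alpha/(7-4\alpha)<1$. If only those with $u=3$ do so, then $\nu[1]=\frac14$,
$1-\rho=\frac{16}{23}$ and $\kappa=14\alpha/(23-16\alpha)>1$. Each policy is thus the unique
best response to its own mean field. The mean rewards are $2\cdot\frac12=1$ and
$2\cdot\frac38+\frac14\cdot3\cdot\frac12=\frac98$. \qed

\subsection{Complete derivation for Theorem~\ref{thm:fp}}\label{app:fp}

We first show that a best response changes very little outside the switch states.

\begin{lemma}\label{lem:rigid}
In the setting of Section~\ref{app:embed}, let $(\mu,\pi)$ be admissible and let $\pi'$ be
greedy against it. Then
$\sum_{x\notin\{x_e\}}\mu[x]\,\norm{\pi'[\cdot|x]-\pi[\cdot|x]}_1=O(\delta m)$.
\end{lemma}

\begin{proof}
At a spending state $[s,k]$ with $\nu[k]>T^{-5}$, the only greedy bid is $k$, by
\eqref{eq:allin}. By Step 2, the other spending states have mass at most
$(K+1)T^{-5}+O(T^{-4})$.

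Consider an idle state with $1\le k\le K-2$ and $q[s,k,0]>2T^{-8}$. Then \eqref{eq:marginal}
with $a=0$ and $r=1$ gives $W[s,k]>W[s,k-1]$. Positive bids win with positive probability by
\eqref{eq:win}, so the only greedy bid is $0$. This is trivially true for $k=0$ too. The other
idle states have mass $O(T^{-2})$, by \eqref{eq:tails}, the bound on positive idle bids, and
the fact that there are $O(T^3)$ states.

At the states where we identified a unique greedy bid, $\pi$ departs from it with total mass
$O(T^{-2})$. What remains is the detour and the states $[s_e,k]\ne x_e$. These have mass
$O(\delta m)$ by Step 1 and \eqref{eq:active}.
\end{proof}

\paragraph{The network}
Take $M=4$ and the two switches $(3,2,\frac8{207})$ and $(4,3,-\frac{200}{193})$. Then
$D[2]=112-z_1$, $D[3]=104-z_2$ and $D[4]=96+z_1$. With $\xi=z-(\frac12,\frac12)$,
\[
A_1=\xi_1-\theta_1\xi_2,\qquad A_2=\theta_2\xi_1+\xi_2,\qquad
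\theta_1=\tfrac{223}{207},\quad\theta_2=\tfrac{207}{193}.
\]
Since $|\theta_1-\theta_2|<0.01$,
\begin{equation}\label{eq:pd}
\langle y-z,\,A(y)-A(z)\rangle\ge0.99\,\norm{y-z}_2^2\qquad\text{for all }y,z .
\end{equation}

Consider a limit of $\zeta$-solutions as $\zeta\to0$. It has $\xi_e=\frac12$ whenever $A_e>0$
and $\xi_e=-\frac12$ whenever $A_e<0$. If $A_1>0$, then $\xi_1=\frac12$, so $A_2>0$, so
$\xi_2=\frac12$, so $A_1<0$. This is a contradiction, and $A_1<0$ is excluded by symmetry. Thus
$\xi_1=\theta_1\xi_2$. This forces $|\xi_2|<\frac12$, hence $A_2=0$ and $\xi=0$. By
compactness, there is a $\zeta>0$ such that all $\zeta$-solutions lie in $[\frac14,\frac34]^2$.
We use the economy of this network with a large fixed $T$, such that $\delta\le\delta_0$ and
$C\delta\le\zeta$.

\paragraph{One step of the iteration}
Suppose that $\Res(\bar\mu_i,\bar\pi_i)\to0$. Since $\Phi$ is Lipschitz and $H$ is fixed,
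$\norm{\mu_i-\bar\mu_i}_1\to0$. Consider only $i$ so large that
$\norm{\mu_i-\bar\mu_i}_1\le\delta m$ and that iterates $i$ and $i+1$ are both
$\varepsilon$-SNEs. Write $h=h_i$, and let $\Delta$ denote the change from iterate $i$ to
iterate $i+1$. Put $z_e=\bar\pi_i[a_e+1|x_e]$ and $y_e=\pi_i[a_e+1|x_e]$.

Then $\Delta z=h(y-z)$, and $z\in[\frac14,\frac34]^2$ by Theorem~\ref{thm:embed}(i). By
\eqref{eq:two}, $\pi_i$ bids $a_e+y_e$ at $x_e$. So $y\in\{0,1\}^2$ maximizes
$\langle\cdot,G\rangle$ over $[0,1]^2$, where $G$ is defined in \eqref{eq:G}. We claim that
\begin{equation}\label{eq:DG}
\Delta G=h\big(A(y)-A(z)\big)+O(h\delta).
\end{equation}
This does not follow from \eqref{eq:G}, because the error must be proportional to $h$.

We have $\Delta q=h\,\bar\mu_i(\pi_i-\bar\pi_i)+h\,(\mu_i-\bar\mu_i)\bar\pi_{i+1}$. Apply
Lemma~\ref{lem:rigid} and \eqref{eq:active}, and recall that the bids in \eqref{eq:two} have
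probability at most $1/T$. Up to an $\ell^1$ error $O(h\delta m)$, the change $\Delta q$ then
consists of moving mass $hm(y_e-z_e)$ from $(x_e,a_e)$ to $(x_e,a_e+1)$ for each $e$. With
Lemma~\ref{lem:lip}, this gives
\[
\Delta d[a]=h\big(D[a](y)-D[a](z)\big)+O(h\delta),\qquad
\norm{\Delta\gamma}_\infty=O(hm),\qquad |\Delta\rho|=O(Thm)=O(h\delta).
\]
Now consider \eqref{eq:F} for $a\in\{a_e,a_e+1\}$. It involves $g[j]$ and $\psi[j]$ only for
$1\le j\le7$, and $d[j],d[j+1]=O(1)$ in this range. We treat its terms in turn.
\begin{itemize}
\item By \eqref{eq:g} and \eqref{eq:one}, $\Delta g[j]=\Delta\gamma[j+1]+O(h\delta m)$.
\item The third term of \eqref{eq:F} is a product of two factors of size $O(1/T)$, each of which
changes by $O(hm)$. So it changes by $O(hm/T)$.
\item For $1\le j'\le9$, \eqref{eq:nu} gives $\nu[j']\ge m$. By \eqref{eq:allin}, bidding
everything is optimal at $[\pr,j']$ in both iterates. Hence
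\[
V[\pr,j']-\gamma[j']=\gamma[j']W[\pr,0]+(1-\gamma[j'])W[\pr,j'].
\]
Inserting this in \eqref{eq:psi} and using Lemma~\ref{lem:lip} with \eqref{eq:omega} gives
$\Delta\psi[j]=O(\eta h)$. So the last two terms of \eqref{eq:F} change by $O(\eta h)$.
\end{itemize}
Therefore $\Delta F[a]=\theta_e\Delta\gamma[a]+\Delta\gamma[k-a+1]+O(h\delta m)$. It follows
that $\Delta G_e=\theta_e\Delta d[a_e]-\Delta d[b_e]+O(h\delta)$, which is \eqref{eq:DG}.

\paragraph{The gap cannot vanish}
At iterate $i$ define
\[
\Gamma_i=\max_{y'\in[0,1]^2}\langle y'-z,G\rangle=\sum_e\big((1-z_e)G_e^++z_e(-G_e)^+\big).
\]
The weighted regret tends to zero, $\bar\mu_i[x_e]\ge m/2$, and $G$ is bounded. Together with
\eqref{eq:two}, this gives $\Gamma_i\to0$.

On the other hand, test $\Gamma_{i+1}$ with $y'=y$. By \eqref{eq:pd}, \eqref{eq:DG} and
$\norm{y-z}_2^2\ge\frac18$,
\[
\Gamma_{i+1}\ge(1-h)\langle y-z,\,G+\Delta G\rangle
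\ge(1-h)\Big(\Gamma_i+h\big(\tfrac{0.99}{8}-O(\delta)\big)\Big)
\ge(1-h)\Big(\Gamma_i+\frac h{10}\Big).
\]
The last inequality holds once $T$ exceeds a constant that depends only on $\alpha$. Since
$\Gamma_i\to0$ and $h_i\to0$, we obtain $\Gamma_{i+1}\ge\Gamma_i+h_i/20$ for all large $i$.
This contradicts $\sum_ih_i=\infty$.

So $\Res(\bar\mu_i,\bar\pi_i)$ does not tend to zero. The final assertion of the theorem
follows because $\Res$ is Lipschitz and vanishes at every SNE. \qed

\end{document}
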